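# The Price of the Gradient Table: Optimal Memory–Time Trade-offs for Asynchronous SGD under Data and System Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When workers hold different data and run at unpredictable speeds, the known time-optimal stochastic gradient methods store one vector per worker. Mahran, Maranjyan and Richtárik replaced this table by rescaled stepsizes, assuming bounded heterogeneity and fixed, known, harmonic computation times. We determine what the table is worth without these assumptions. For smooth non-convex problems with $n$ workers, noise variance $\sigma^2$, accuracy $\varepsilon$ and room for $2\le k\le n$ vectors, the best possible worst-case slowdown is of order $\log\nu/\log\log\nu$, where $\nu=\min\{n/k,\lceil\sigma^2/(n\varepsilon)\rceil\}$. An online stepsize rule, Ledger ASGD, attains this bound on every arrival schedule. The matching lower bound also holds for arbitrary randomized algorithms with $kd$ bits of memory in dimension $d$. Thus two vectors suffice up to a sublogarithmic factor, while optimality up to a constant requires $\Omega(n)$ vectors at high accuracy. With one vector, the same rule makes plain asynchronous SGD converge to the correct objective under arbitrary delays and bounded heterogeneity.

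## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1n\sum_{i=1}^nF_i(x)\Big\},\tag{1}$$

in which only worker $i$ can compute stochastic gradients of $F_i$. The goal is an $\varepsilon$-stationary point: a random $\bar x$ with $\mathbb E\|\nabla F(\bar x)\|^2\le\varepsilon$. The local functions may be unrelated, and the workers' speeds may change without warning.

**Table 1.** A round is the time needed to collect one sufficiently accurate gradient (Section 2). The factor $\ell(\nu)$ grows like $\log\nu/\log\log\nu$, and $L'\ge L$.

| Method | Vectors | Speeds | Heterogeneity | Guarantee |
|---|---|---|---|---|
| Malenia SGD [2, 3] | $\Theta(n)$ | arbitrary | arbitrary | $O(L\Delta/\varepsilon)$ rounds |
| Ringleader ASGD [4] | $\Theta(n)$ | arbitrary | enters via $L'$ | $O(L'\Delta/\varepsilon)$ rounds |
| Rescaled ASGD [1] | $1$ | fixed, known, harmonic | bounded | leading term of [2] |
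| Theorem 4.2 | $1$ | arbitrary | bounded | convergence; leading term of [2] for all fixed speeds |
| Theorem 4.1 | $k\ge2$ | arbitrary | arbitrary | $O(\ell(\nu)L\Delta/\varepsilon)$ rounds |
| Corollary 4.4 | $k\ge2$ | arbitrary | arbitrary | $\Omega(\ell(\nu)L\Delta/\varepsilon)$ rounds |

**Gradient Tables.** Malenia SGD [2] sums each worker's gradients separately, and divides by their number once that number is known. This gives optimal time complexity under arbitrary computation dynamics [3]. It also takes $n$ accumulators, stored either at the server or at the workers. Ringleader ASGD [4] uses a table of the same size.

**Rescaling Instead of Storing.** Plain asynchronous SGD keeps one vector, but with equal stepsizes it favors fast workers. Under arbitrary delays, the guarantee of [5] has an error floor proportional to the heterogeneity. Mahran et al. [1] remove the bias by making stepsizes proportional to computation times, and conclude that extra memory is unnecessary in their setting. They leave non-harmonic and time-varying speeds open.

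**The Cost of Committing Early.** Without a table, a gradient must be weighted before it is known whether its sender is about to stall. If the weight is small and the sender stalls, the server has to wait. If all weights are large, too much noise enters the sum, and it cannot be taken out later. We quantify this conflict.

**Contributions and Insights.**

1. Ledger ASGD needs $O(\ell(\nu)L\Delta/\varepsilon)$ rounds on every schedule. It uses no similarity assumption and no knowledge of the speeds (Theorem 4.1).
2. This is optimal for every $2\le k\le n$. The lower bound extends to all algorithms with $kd$ bits, including those that sketch, quantize or otherwise process gradients nonlinearly (Theorem 4.3, Corollary 4.4).
3. With $k=1$, the method is plain asynchronous SGD. Its analysis gives both extensions asked for in [1] and improves the lower-order terms there (Theorem 4.2). Without a heterogeneity bound, plain asynchronous SGD can be slower than the two-vector method by a factor of order $n$ (Appendix C).

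## 2 Problem Setup

We start from $x^0=0$.

**Assumption 2.1 (Stochastic Gradients).** At a point $x$, worker $i$ uses a fresh independent sample to return a vector with mean $\nabla F_i(x)$ and variance at most $\sigma^2$.

**Assumption 2.2 (Global Objective).** $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.

The next assumption, taken from [1], is used only in Theorem 4.2.

**Assumption 2.3 (Local Objectives).** Every $F_i$ is $L_{\max}$-smooth, where $L_{\max}\ge L$, and $\|\nabla F_i(x)\|^2\le\zeta^2+\rho^2\|\nabla F(x)\|^2$ for all $x$.

**Schedules.** A schedule is a sequence of arrivals $(t_e,i_e)_{e\ge1}$ with nondecreasing times. It does not depend on the samples or on the method's coins, and it is revealed as it unfolds. At arrival $e$, worker $i_e$ returns a stochastic gradient $g_e$ at the point $y_e$ it last received (initially $0$). The server updates its memory and replies with a point $x_e$. Workers keep nothing but their current point.

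In the *fixed-computation model*, worker $i$ arrives at the multiples of $\tau_i$. We write $\tau_{\max},\tau_A,\tau_H$ for the maximum, arithmetic mean and harmonic mean of the $\tau_i$.

**Rounds.** Fix an integer $H\ge1$ and cut the schedule into consecutive *$H$-rounds*. A round ends as soon as the numbers $B_i$ of arrivals of the workers within it satisfy

$$\sum_{i=1}^n\frac1{B_i}\le\frac nH.\tag{2}$$

Put $H_\varepsilon:=\max\{1,\lceil\sigma^2/(n\varepsilon)\rceil\}$. For $H=H_\varepsilon$, condition (2) is the stopping rule of Malenia SGD, which needs $O(L\Delta/\varepsilon)$ rounds. Up to constants, this is the clock in which the optimal time complexity is expressed in [3].

**Memory.** The arrival history and random coins are available for free. We consider two kinds of *methods with memory $k$*.

- A *$k$-vector method* stores $k$ vectors of $\mathbb R^d$, initially zero. At each arrival it replaces them by linear combinations of themselves and $g_e$. Replies and outputs are linear combinations of the updated vectors. All coefficients are functions of the history and the coins.
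- A *$kd$-bit method* stores a string in $\{0,1\}^{kd}$. At each arrival it replaces the string by any measurable function of the string, $g_e$, the history and the coins. Replies and outputs are any measurable functions of the updated string, the history and the coins.

For $1\le k\le n$ define

$$\nu:=\min\{n/k,\,H\},\qquad \ell(\nu):=\min\{R\in\{1,2,\dots\}:R^R\ge\nu\}.$$

Then $\ell(\nu)\sim\log\nu/\log\log\nu$ as $\nu\to\infty$.

## 3 Ledger ASGD

The method works in cycles of several rounds. In each cycle, every worker owes a total weight of one. As in [1], a worker's stepsize is proportional to its slowness. Here the slowness $\hat\tau_i$ is estimated online, and the weight paid in a single round is capped.

**Algorithm 1 (Ledger ASGD).** The inputs are $\alpha>0$, $H$ and $k$.

1. Set $z=0$. Let the first round pass, and set $\hat\tau_i=1/\min\{B_i,H\}$.
2. For cycles $m=0,1,\dots$, set $x^m=z$ and debts $D_i=1$. Run rounds $r=1,2,\dots$ as follows, until a round ends with all debts zero.
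   - Set allowances $A_i=4/r$.
   - When worker $i$ delivers $g$, let $w=0$ if this is its first arrival of the cycle. Otherwise let
   $$w=\min\{16\hat\tau_i/\sqrt r,\ A_i,\ D_i\}.$$
   Update $z\leftarrow z-\frac\alpha n wg$, and subtract $w$ from $A_i$ and $D_i$.
   - Reply with $z$ if $k=1$, and with $x^m$ if $k\ge2$.
   - When the round ends, set $\hat\tau_i\leftarrow\frac12\big(\hat\tau_i+1/\min\{B_i,H\}\big)$ for all $i$.
3. As an exception, if at most $k-2$ workers are in debt when a round starts, sum their gradients in separate vectors. When that round ends, apply each of these gradients with weight $w=D_i/B_i$. This ends the cycle.

A round or cycle is closed before the reply to its last arrival. The output is $x^{\hat m}$, where $\hat m$ is drawn uniformly from $\{0,\dots,M-1\}$ in advance. This is a $k$-vector method. For $k=1$, only $z$ is stored.

The stepsize $16\hat\tau_i/\sqrt r$ exceeds what is needed to use up the allowance by a factor of $4\sqrt r$. A worker therefore falls short only when it is much slower than estimated. Each shortfall raises the estimate sharply, and (2) limits how high the estimates can go.

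**Lemma 3.1 (Weights).** On every schedule, every cycle has the following properties.

(a) Each worker's weights sum to one, and $\sum_ew_e^2\le336\,n/H$. Gradients with nonzero weight were computed at points sent during the cycle.

(b) The cycle has at most $17\,\ell(\nu)$ rounds.

(c) In the fixed-computation model, it has at most five rounds, and every round lasts at most $\theta:=\max\{\tau_{\max},2H\tau_A\}$.

## 4 Convergence Guarantees and Lower Bounds

Throughout, $\varepsilon\le cL\Delta$ for a sufficiently small absolute constant $c$. Proofs are in Appendix B.

**Theorem 4.1 (Two or More Vectors).** Let Assumptions 2.1 and 2.2 hold and let $2\le k\le n$. Take $H=H_\varepsilon$, $\alpha=1/(672L)$ and $M=\lceil2688L\Delta/\varepsilon\rceil$. On every schedule, Algorithm 1 outputs an $\varepsilon$-stationary point within $1+17\ell(\nu)M$ rounds. In the fixed-computation model it takes time

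$$O\Big(\frac{L\Delta}{\varepsilon}\tau_{\max}+\frac{L\Delta\sigma^2}{n\varepsilon^2}\tau_A\Big).$$

The last expression matches both terms of the lower bound in [2].

**Theorem 4.2 (One Vector).** Let Assumptions 2.1–2.3 hold. Let $k=1$, $H\ge1$, $\bar\sigma^2:=336\sigma^2/(nH)$ and $\alpha\le1/(7L_{\max}\max\{1,\rho\})$. On every schedule, $M$ cycles take at most $1+17\ell(\nu)M$ rounds, and

$$\frac1M\sum_{m=0}^{M-1}\mathbb E\|\nabla F(x^m)\|^2\le\frac{4\Delta}{\alpha M}+6\alpha L\bar\sigma^2+40\alpha^2L_{\max}^2(\zeta^2+\bar\sigma^2).$$

In the fixed-computation model with $H\ge\tau_{\max}/\tau_A$, a suitable $\alpha$ gives an $\varepsilon$-stationary point in time

$$O\bigg(\frac{L\Delta\sigma^2}{n\varepsilon^2}\tau_A+\Big(\frac{L_{\max}\Delta\sqrt{\zeta^2+\bar\sigma^2}}{\varepsilon^{3/2}}+\frac{L_{\max}(1+\rho)\Delta}{\varepsilon}\Big)H\tau_A\bigg).$$

The choice $H=n$ is always admissible. The smallest admissible $H$ gives $H\tau_A\le2\tau_{\max}$, where [1] has the factors $\tau_{\max}\tau_A/\tau_H$ and $\tau_{\max}^2/\tau_H$.

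**The Slowdown Is Unavoidable.** Our main result shows that the factor $\ell(\nu)$ is forced by the memory limit alone.

**Theorem 4.3 (Memory Lower Bound).** There are absolute constants $c,C>0$ with the following property. Let $\sigma>0$, let $H,R\ge1$ be integers, put $\lambda:=\max\{1,nH\varepsilon/\sigma^2\}$, and suppose that

$$(C\lambda R^2)^R\le\min\{n/k,H\}.$$

Then for every $k$-vector or $kd$-bit method and every sufficiently large $d$, there are a problem satisfying Assumptions 2.1 and 2.2 and a schedule such that:

- for each integer $t$, at least $t$ $H$-rounds are complete by time $t$;
- the method's output $\bar x$ at time $R\lfloor cL\Delta/\varepsilon\rfloor$ satisfies $\|\nabla F(\bar x)\|^2\ge4\varepsilon$ with probability at least $1/2$.

The gradient noise can be taken additive and Gaussian.

**Corollary 4.4 (Optimal Trade-off).** Let $2\le k\le n$. Let $\mathfrak R_k$ be the least number of $H_\varepsilon$-rounds within which some $k$-vector method finds an $\varepsilon$-stationary point, for all schedules and all problems satisfying Assumptions 2.1 and 2.2. Then

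$$\mathfrak R_k=\Theta\Big(\frac{L\Delta}{\varepsilon}\;\ell\big(\min\{n/k,\,H_\varepsilon\}\big)\Big).$$

For $\varepsilon\le\sigma^2/n^2$, matching Malenia SGD up to a constant therefore requires $k=\Omega(n)$. In the same regime, $n^{0.99}$ vectors are only a constant factor better than two.

Extra computation is a poor substitute for memory. The parameter $\lambda$ in Theorem 4.3 is the factor by which a round oversupplies gradients. To finish by time $R\lfloor cL\Delta/\varepsilon\rfloor$ with $R$ constant, one needs the polynomial oversupply $\lambda>\nu^{1/R}/(CR^2)$.

## 5 Conclusion

Under arbitrary speeds and arbitrary data, a gradient table is worth a factor of order $\log n/\log\log n$ at high accuracy. Online rescaling of stepsizes is an optimal way to do without it.

The results have three limits. The lower bound is high-dimensional, and its local functions have finite but very large smoothness constants, so the trade-off for $L_{\max}=O(L)$ remains open. The upper bounds use exact arithmetic, so for $kd$-bit methods we claim only the lower bound. Finally, we do not claim that Theorem 4.2 is optimal among one-vector methods.

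## A Related Work

**Objective Inconsistency.** In federated learning, MIFA [8] handles arbitrary participation with a table. FedAU [9] and the methods of [10] avoid a server-side table by adapting weights to observed participation, under stochastic participation models. Algorithm 1 shares the idea of online weights with these works. It takes the rescaling principle from [1] and the rounds from [2], and its second vector is a buffer as in [11]. Its capped stepsize rule is what gives a guarantee on every schedule.

**Lower Bounds.** The time lower bounds of [2, 3] allow unlimited memory. The bit model follows [12]. The memory–query trade-off of [13] concerns a single non-smooth convex function. We know of no earlier lower bound showing that per-worker memory is needed in asynchronous optimization.

Our proof borrows several ideas. Chains along random directions come from [6, 7]. Hiding the relevant part of a stream from a small memory follows [14]. Bounds on conditional Gaussian means were used for communication lower bounds in [15]. Zero-sum masks are the device of secure aggregation [16].

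## B Proofs

### B.1 Preliminaries

**Notation.** A *standard vector* has law $N(0,I_d/d)$. In the lower bound, all other parameters are fixed and $d\to\infty$. Both $o(1)$ and "w.h.p." (with probability $1-o(1)$) refer to this limit.

**Proof Outline.** The upper bounds follow from Lemma 3.1 and the descent lemma. For the lower bound, Lemma B.2 builds a chain in which each hidden direction must be learned accurately before the next appears. The directions are split among the workers by zero-sum masks. Learning one quickly forces the method to remember the gradient noise of a small set of stragglers. That set is revealed only after the noise has arrived, and Lemma B.1 limits what can be remembered.

### B.2 Auxiliary Results

**Proof of Lemma 3.1.** By (2), $\sum_i1/\min\{B_i,H\}\le2n/H$ in every round. Hence at all times

$$1/H\le\hat\tau_i\le1,\qquad\sum_i\hat\tau_i\le2n/H.\tag{3}$$

(a) An ordinary round $r$ contributes at most $\sum_i(16\hat\tau_i/\sqrt r)(4/r)\le128r^{-3/2}n/H$ to $\sum w_e^2$. These contributions sum to at most $335n/H$. An exceptional round adds at most $\sum_i1/B_i\le n/H$. The other claims hold by construction.

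(b) Put $R=8\ell(\nu)$, and suppose worker $i$ is still in debt after $2R$ rounds. In each round $R<r\le2R$ it paid $\min\{4/r,\,16\hat\tau_iB_i/\sqrt r\}$. Since $4/r\ge2/R$, it paid its full allowance in fewer than $R/2$ of these rounds.

In each of the other rounds, $1/B_i>4\sqrt r\,\hat\tau_i$, so $\hat\tau_i$ grew by a factor of at least $2\sqrt R$. No round shrinks it by more than a factor of two. Over the $R$ rounds it thus grew by a factor of at least

$$(2\sqrt R)^{R/2}\,2^{-R/2}=R^{R/4}>4\nu,$$

and so $\hat\tau_i>4\nu/H$. If $\nu=H$, this contradicts (3). If $\nu=n/k$, then by (3) it holds for fewer than $k/2$ workers. That means none if $k\le2$, and at most $k-2$ otherwise. The cycle therefore ends within $2R+1$ rounds.

(c) Any interval $(t,t+\theta]$ contains at least $\theta/(2\tau_i)$ arrivals of worker $i$, which implies (2). So rounds last at most $\theta$. It follows that $B_i\le2\theta/\tau_i$ and $\hat\tau_i\ge\tau_i/(2\theta)$ at all times.

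Let two consecutive rounds have counts $B_i,B_i'$ and total duration $t$. Every worker arrives twice, so $t\ge\tau_{\max}$ and $B_i+B_i'\le2t/\tau_i$. Then

$$\frac{2n}H\ge\sum_i\frac4{B_i+B_i'}\ge\frac{2n\tau_A}t,$$

and hence $t\ge\theta/2$. One of the two rounds lasts at least $\theta/4$. In that round, $B_i\ge\max\{1,\theta/(4\tau_i)-1\}\ge\theta/(8\tau_i)$, so $16\hat\tau_iB_i\ge1$. Apply this to rounds $2,3$ and to rounds $4,5$. A worker still in debt after them would have paid at least $1/\sqrt3+1/\sqrt5>1$, which is impossible. ∎

**Lemma B.1 (Remembered Noise).** Let $\Xi$ have a fixed number of independent standard columns. Let $V$ be a function of $\Xi$ with at most $e^{2kd}$ values. For each value $a$, let $\Pi_a$ be an orthogonal projection of rank at most $2k$. Put $\bar\Xi:=\mathbb E[\Xi\mid V,\Xi\Pi_V]$. Then w.h.p., uniformly in $V$ and $(\Pi_a)$,

$$\|\bar\Xi\|_{\rm op}\le2,\qquad\|\bar\Xi\|_{\rm F}^2\le14k.$$

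*Proof.* We have $\|\Xi\|_{\rm op}\to1$ in $L^1$. Jensen's and Markov's inequalities give the first bound. Also $\bar\Xi\Pi_V=\Xi\Pi_V$, whose squared Frobenius norm is at most $8k$ w.h.p.

Let $G$ be a centered Gaussian vector with covariance at most $I/d$. Let $\bar G$ be its mean conditional on an event of probability $p$. By Jensen's inequality, $e^{\langle y,\bar G\rangle}\le p^{-1}e^{\|y\|^2/(2d)}$ for all $y$. Taking $y=d\bar G$ gives $\|\bar G\|^2\le\frac2d\log\frac1p$.

For fixed $a$, the matrix $\Xi(I-\Pi_a)$ is independent of $\Xi\Pi_a$. Apply the last bound conditionally on $\Xi\Pi_a$, with $p_a:=\mathbb P(V=a\mid\Xi\Pi_a)$. This yields $\|\bar\Xi(I-\Pi_V)\|_{\rm F}^2\le\frac2d\log(1/p_V)$. Finally,

$$\mathbb P(p_V<e^{-3kd})=\sum_a\mathbb E\big[p_a1\{p_a<e^{-3kd}\}\big]\le e^{-kd}.$$

So this part contributes at most $6k$ w.h.p. ∎

**The Hard Function.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $0<\delta\le1/100$, let $h$ be smooth with

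$$h=0\text{ on }(-\infty,\delta],\quad h'=1\text{ on }[\tfrac12,\infty),\quad0\le h''\le4,\quad h'(p)\ge p-2\delta\text{ for }p\le\tfrac12.$$

To obtain $h'$, mollify $\min\{1,4(p-3\delta/2)_+\}$ at radius $\delta/2$. Given $U=[u_1,\dots,u_T]$ and $x\in\mathbb R^d$, put $p_l=\langle u_l,x\rangle$, $p_{T+1}=0$, and

$$\eta=x-\sum_{l\le T}h'(p_l)u_l,\qquad J=\min\{l:p_l<\tfrac12\},\qquad P_j=u_1+\dots+u_j.$$

With $\chi_1=\chi(\|x\|^2/K^2)$ and $\chi_2=\chi(64\|\eta\|^2)$, define

$$F(x)=\tfrac12\|x\|^2-\chi_1\sum_{l\le T}h(p_l)-5\delta\,\chi_2\,p_J.\tag{4}$$

The first two terms have a local minimum near each $P_j$. The third tilts the function toward $u_{j+1}$, but only close to that minimum.

Write $\chi_1',\chi_2'$ for $\chi'$ at the same arguments. Differentiating with $J$ held fixed gives $\nabla F=\beta x+\sum_lc_lu_l$, where

$$\begin{aligned}\beta&=1-2K^{-2}\chi_1'\sum_lh(p_l)-640\delta\,p_J\chi_2',\\ c_l&=-\chi_1h'(p_l)-5\delta\chi_21\{l=J\}+640\delta\,p_J\chi_2'\big(h'(p_l)+h''(p_l)\langle u_l,\eta\rangle\big).\end{aligned}\tag{5}$$

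We take (5) as the definition of $\beta(x)$ and $c_l(x)$ for every $U$. Let $\mathcal G$ denote the condition $\|U^\top U-I\|_{\rm op}\le\delta/\sqrt T$.

**Lemma B.2 (Chain).** There are absolute constants $\delta$, $K/\sqrt T\ge2$ and $C_0\in\mathbb N$ such that the following hold under $\mathcal G$.

(a) The functions $F,\beta,c_l$ are $C^\infty$, and $|\beta|,|c_l|\le C_0$. The function $F$ is $C_0$-smooth, and $F(0)-\inf F\le T$.

(b) If $\|x\|\ge K$ or $p_T<1/2$, then $\|\nabla F(x)\|\ge\delta$.

(c) If $\|x\|\ge2K$, then $\beta=1$ and all $c_l=0$. If $\max_{j\le l\le T}p_l\le\delta$ and $\|x-P_{j-1}\|>1/4$, then $c_l=0$ for $l\ge j$. In both cases, replacing $u_j,\dots,u_T$ by zero changes none of the coefficients.

*Proof.* Under $\mathcal G$ we have $\|U\|_{\rm op}\le1.01$ and

$$|\langle u_l,\eta\rangle-(p_l-h'(p_l))|\le\delta.\tag{6}$$

(a) On the open set $\{\|\eta\|<1/3\}$, (6) gives $|p_l-h'(p_l)|<1/2$. There no $p_l$ equals $1/2$, so $J$ is locally constant, and $|p_J|\le1/2$. Since $\chi_2$ vanishes for $\|\eta\|\ge1/4$, all the functions are $C^\infty$.

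The Jacobian $Q=I-\sum_lh''(p_l)u_lu_l^\top$ of $\eta$ has norm at most $4$. Moreover,

$$\nabla\|\eta\|^2=2Q\eta,\qquad\nabla^2\|\eta\|^2=2Q^2-2\sum_lh'''(p_l)\langle u_l,\eta\rangle u_lu_l^\top.$$

So the third term of (4) has gradient at most an absolute constant times $\delta$. Its Hessian is bounded in terms of $\delta$ alone. Fix $\delta$ so that this gradient is at most $1/16$.

The sum $\sum_lh(p_l)$ lies in $[0,1.01\sqrt T\|x\|]$. Its gradient has norm at most $1.01\sqrt T$ and its Hessian at most $5$. The cutoff $\chi_1$ is supported in $\|x\|\le2K$, with gradient $O(1/K)$ and Hessian $O(1/K^2)$. So the second term has gradient $O(\sqrt T)$ and Hessian $O(1)$, uniformly in $K\ge2\sqrt T$. The same estimates bound (5). Also $F(0)=0$ and $F\ge\frac12\|x\|^2-1.01\sqrt T\|x\|-3\delta\ge-T$.

(b) For $\|x\|\ge K$ we have $\|\nabla F\|\ge K-O(\sqrt T)\ge1$, once $K/\sqrt T$ is a large enough constant. For $\|x\|<K$, the first two terms have gradient $\eta$. If $\|\eta\|\ge1/8$, then $\|\nabla F\|\ge1/16$. Otherwise, since $p_T<1/2$ gives $J\le T$, we have $\nabla F=\eta-5\delta u_J$. By (6),

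$$\langle u_J,\nabla F\rangle\le3\delta-5\delta(1-\delta)\le-1.5\delta.$$

(c) If $\|x\|\ge2K$, then $\|\eta\|>1/4$, and both cutoffs vanish together with their derivatives. In the second case, $h,h',h''$ vanish at $p_l$ for $l\ge j$, and $J\le j$. If $J=j$, then $\eta=x-P_{j-1}$, so $\chi_2=\chi_2'=0$. The claims now follow from (5). ∎

### B.3 Proof of Theorems 4.1 and 4.2

The weights depend only on the schedule. By Lemma 3.1(a), the noise $\sum_e\frac{w_e}n(g_e-\nabla F_{i_e}(y_e))$ of a cycle is a sum of martingale differences. It and its partial sums have second moment at most $\bar\sigma^2=336\sigma^2/(nH)$. Expectations below are conditional on the start of cycle $m$.

**Theorem 4.1.** All weighted gradients are taken at $x^m$. A cycle is therefore one SGD step with an unbiased estimator of variance at most $336\varepsilon$. The descent lemma gives

$$\mathbb EF(x^{m+1})\le F(x^m)-\tfrac\alpha2\|\nabla F(x^m)\|^2+168L\alpha^2\varepsilon.$$

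Summing over $m$ bounds the average expected squared gradient by $2\Delta/(\alpha M)+336L\alpha\varepsilon\le\varepsilon$. Lemma 3.1(b, c) gives the time bounds. ∎

**Theorem 4.2.** We use the cycle decomposition of [1]. Write $x=x^m$ and $G^2=\zeta^2+\rho^2\|\nabla F(x)\|^2$. Let $\mathcal D<\infty$ be the largest value of $(\mathbb E\|z-x\|^2)^{1/2}$ over the arrivals of the cycle. Since $\sum_ew_e=n$, Minkowski's inequality gives $\mathcal D\le\alpha(G+L_{\max}\mathcal D+\bar\sigma)$. Hence $\mathcal D\le2\alpha(G+\bar\sigma)$.

It follows that $x^{m+1}=x-\alpha(\nabla F(x)+b+\text{noise})$, where

$$b=\sum_e\frac{w_e}n\big(\nabla F_{i_e}(y_e)-\nabla F_{i_e}(x)\big),\qquad\mathbb E\|b\|^2\le8\alpha^2L_{\max}^2(G^2+\bar\sigma^2).$$

Use the descent lemma, the bound $|\langle\nabla F,b\rangle|\le\frac14\|\nabla F\|^2+\|b\|^2$, and $\alpha L\le1/6$. They give

$$\begin{aligned}\mathbb EF(x^{m+1})&\le F(x)-\tfrac\alpha2\|\nabla F(x)\|^2+\tfrac{5\alpha}4\mathbb E\|b\|^2+\tfrac32L\alpha^2\bar\sigma^2\\&\le F(x)-\tfrac\alpha4\|\nabla F(x)\|^2+10\alpha^3L_{\max}^2(\zeta^2+\bar\sigma^2)+\tfrac32L\alpha^2\bar\sigma^2.\end{aligned}$$

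Summing proves the main bound. For the time bound, take the largest admissible $\alpha$ that makes its last two terms at most $\varepsilon/3$ each, and take $M=\lceil12\Delta/(\alpha\varepsilon)\rceil$. By Lemma 3.1(c), a cycle lasts at most $10H\tau_A$. ∎

### B.4 Proof of Theorem 4.3

**Step 1: Scaling.** Put $A=2\sqrt\varepsilon/\delta$, $T=\lfloor L\Delta/(A^2C_0)\rfloor$ and $s=\sigma/A$. Then $s^2\ge\delta^2nH/(4\lambda)$. Take $c=\delta^2/(8C_0)$, so that $\lfloor cL\Delta/\varepsilon\rfloor=\lfloor T/2\rfloor\ge1$.

We construct local functions with average (4) and gradient noise $s\xi_e$, where the $\xi_e$ are independent standard vectors. The map $F_i\mapsto\frac{A^2C_0}LF_i\big(\frac L{AC_0}\,\cdot\big)$ multiplies gradients by $A$. After it, Assumptions 2.1 and 2.2 hold. Both classes of methods are invariant under this scaling. It therefore suffices to show that $\|\nabla F(\bar x)\|\ge\delta$ with probability at least $1/2$.

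**Step 2: The schedule.** Put

$$q=\lceil(300C_0/\delta)^2\lambda R^2\rceil,\quad m=\max\{k,\lceil n/H\rceil\},\quad n_r=mq^{R-r},\quad b_r=\lceil2Hn_r/n\rceil.$$

Since $m\le2n/\nu$, the hypothesis with $C=4(300C_0/\delta)^2$ gives $n_0\le n$. Since $Hn_r/n\ge1$, we also have

$$b_r/n_{r-1}\le3H/(nq).\tag{7}$$

The schedule is a sequence of independent *sweeps*. Each sweep starts with $S_0=\{1,\dots,n_0\}$ and has $R$ stages of unit duration. Stage $r$ has two parts.

1. Every worker in $S_{r-1}$ arrives $b_r$ times.
2. A uniformly random subset $S_r\subset S_{r-1}$ of size $n_r$ is drawn. Every worker outside $S_r$ then arrives $2H$ times.

Arrivals are evenly spaced in a stage and ordered by worker index in each part. Each stage satisfies (2), because $n_r/b_r+n/(2H)\le n/H$. This gives the first claim of the theorem.

We call $S_R$ the *stragglers* of the sweep. They arrive only in first parts. Let $N$ be the number of arrivals in the first $\lfloor T/2\rfloor$ sweeps, which is deterministic and independent of $d$. Set $x_0=0$. We may treat the output as the last reply $x_N$.

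**Step 3: The local functions.** Let $u_l$ and $a_{il}$, for $i\le n$ and $l\le T$, be independent standard vectors. Then $\mathcal G$ holds w.h.p. Define

$$\mu_{il}=u_l+20n\Big(a_{il}-\frac1n\sum_{i'}a_{i'l}\Big),$$

so that $\frac1n\sum_i\mu_{il}=u_l$.

Let $[y]=\lfloor dy\rfloor/d$ for $|y|\le C_0$, and $[y]=0$ otherwise. For $0<\omega<1/d$, let $\psi_\omega$ be a $C^\infty$ function equal to $\lfloor dy\rfloor/d$ outside the open intervals $(j/d-\omega,j/d)$, $j\in\mathbb Z$. Its derivative vanishes outside these intervals. On $\mathcal G$, set

$$F_i(x)=n1\{i=1\}F(x)+\sum_l\psi_\omega(c_l(x))\,\big\langle\mu_{il}-n1\{i=1\}u_l,\;x\big\rangle.$$

These functions are $C^\infty$ and their average is $F$.

We analyze the *ideal run*, in which the answers are

$$g_e=o_e+n1\{i_e=1\}[\beta(y_e)]\,y_e,\qquad o_e=\sum_lc_{el}\,\mu_{i_el}+s\xi_e,\qquad c_{el}:=[c_l(y_e)].\tag{8}$$

To justify this, consider an intermediate run in which $[\beta]y_e$ is replaced by $\beta y_e+\sum_l(c_l-[c_l])u_l$. On $\mathcal G$, this shifts the mean of an answer by $O(1/d)$. The shift is uniform in $y_e$ by Lemma B.2(c). The noise has covariance $s^2I/d$, so on $\mathcal G$ the two runs are within $O(Nd^{-1/2})$ in total variation.

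The intermediate answer equals $\nabla F_{i_e}(y_e)+s\xi_e$ unless some $c_l(y_e)$ lies in an excluded interval. Every real number avoids these intervals once $\omega$ is small enough. So for fixed $d$, the real and intermediate runs agree on $\mathcal G$ with probability tending to one as $\omega\to0$.

It thus suffices to prove, for the ideal run, that

$$\mathbb P\big(\mathcal G\text{ and }\|\nabla F(x_N)\|\ge\delta\big)\ge3/5-o(1).\tag{9}$$

We can then take $d$ large and $\omega$ small, and fix the functions and the schedule by averaging.

**Step 4: Directions are found in order.** Let $\kappa_j$ be the first $e\le N$ with $\|x_e-P_j\|\le1/4$, and let $\kappa_j=\infty$ if there is none. In particular $\kappa_0=0$. We claim that w.h.p., for all $1\le j\le T$ and $e\le\min\{\kappa_{j-1},N\}$,

$$\|x_e\|\ge2K\quad\text{or}\quad\max_{l\ge j}\langle u_l,x_e\rangle\le\delta.\tag{10}$$

Fix $j$, and run (8) with $u_l$ and $\mu_{il}$ replaced by zero for $l\ge j$. This run is independent of $u_j,\dots,u_T$, so w.h.p. all its points satisfy (10). On that event and $\mathcal G$, Lemma B.2(c) and induction on $e$ show that it agrees with the ideal run up to and including $x_{\min\{\kappa_{j-1},N\}}$. This proves the claim.

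Together with Lemma B.2, the claim has three consequences, each holding w.h.p.

- We have $c_{ej}=0$ for $e\le\kappa_{j-1}$.
- If $\kappa_j$ is finite, then $\kappa_j>\kappa_{j-1}$, because points within $1/4$ of $P_j$ violate (10).
- If $\kappa_{T-1}=\infty$, then $\|\nabla F(x_N)\|\ge\delta$.

Fix $j$. Let $E_j$ be the event that $\mathcal G$ holds, that $\kappa_{j-1}<\kappa_j\le N$, and that the arrivals $\kappa_{j-1}+1,\dots,\kappa_j$ lie in a single sweep. On $E_j$, let $S$ be the stragglers of that sweep, and put

$$v=x_{\kappa_j}-P_{j-1},\qquad\Phi=\sum_{\kappa_{j-1}<e\le\kappa_j,\ i_e\in S}c_{ej}\,\xi_e.$$

Since $\|v-u_j\|\le1/4$, we have $\|v\|\le1.3$ and $\langle v,u_j\rangle\ge0.7$.

The *label* of a point $x$ consists of $[\beta(x)]$, all $[c_l(x)]$, and all indicators $1\{\|x-P_l\|\le1/4\}$. The sequence of labels of $x_0,\dots,x_N$ has at most polynomially many values in $d$.

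**Step 5: Fast progress requires the stragglers' noise.** We show that

$$\tfrac12\mathbb P(E_j)\le\frac n{ms}\,\mathbb E\big[1_{E_j}\langle v,\Phi\rangle\big]+o(1).\tag{11}$$

Condition on the schedule and the coins. Fix, without conditioning on it, a label sequence compatible with $E_j$. It specifies $\kappa_j$, $S$ and all scalar coefficients in (8). Run the method with these coefficients, and call the resulting vector $x_{\kappa_j}-P_{j-1}$ by the name $\tilde v$. It is a function of $P_{j-1}$ and the Gaussian vectors $(o_e)_{e\le\kappa_j}$. It equals $v$ when the fixed sequence is the true one.

Let $\pi_i=\frac nm1\{i\in S\}-1$, so that $\sum_i\pi_i=0$ and $\|\pi\|\le n$. Define

$$Z=u_j+\frac1{20n}\sum_i\pi_ia_{ij}-\frac n{ms}\sum_{e\le\kappa_j,\ i_e\in S}c_{ej}\xi_e.$$

For $e\le\kappa_j$, the cross-covariance of $Z$ and $o_e$ is $I/d$ times

$$c_{ej}+c_{ej}\pi_{i_e}-\tfrac nm\,c_{ej}1\{i_e\in S\}=0.$$

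The vector $Z$ is also uncorrelated with $P_{j-1}$. All these vectors are jointly Gaussian, so $Z$ is independent of $\tilde v$. Its covariance is $O(1/d)\,I$. Therefore $|\langle Z,\tilde v\rangle|\le0.01\|\tilde v\|$ except with probability $e^{-\Omega(d)}$. By a union bound, this holds w.h.p. for all label sequences, including the true one.

W.h.p. the middle term of $Z$ has norm at most $0.06$, and by Step 4 its last sum equals $\Phi$. So on $E_j$, outside an event of probability $o(1)$,

$$\frac n{ms}\langle v,\Phi\rangle\ge0.7-1.3\,(0.06+0.01)>\tfrac12.$$

The variable $1_{E_j}\langle v,\Phi\rangle$ has second moment bounded uniformly in $d$. The exceptional event thus contributes $o(1)$ to its mean, and (11) follows.

**Step 6: That noise cannot be remembered.** Fix a sweep and a stage $r$, and now let $S$ denote this sweep's stragglers. Let $E$ be the event that $E_j$ occurs within this sweep. Let $e^*$ be the last arrival of the first part of the stage, and put $\Xi=[\xi_1,\dots,\xi_{e^*}]$.

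Let $\mathcal K$ be the σ-field generated by all $u_l$ and $a_{il}$, the coins, and the sets drawn before this stage's $S_r$. It is independent of $\Xi$. Together, $\mathcal K$ and $\Xi$ determine the run up to $e^*$.

Put $\bar e=\min\{e^*,\kappa_j\}$. The *snapshot* consists of the labels of $x_0,\dots,x_{\bar e}$, the memory after arrival $\bar e$, and the point then held by worker 1. Given $\mathcal K$, the snapshot is determined by a pair $(V,\Xi\Pi_V)$ as in Lemma B.1.

- For a $kd$-bit method, take $\Pi_V=0$. Let $V$ consist of the labels, the current string, and the string from which worker 1's point was computed. There are at most $4^{kd}\,\mathrm{poly}(d)\le e^{2kd}$ values.
- For a $k$-vector method, let $V$ be the labels. By (8), given $\mathcal K$ and $V$, each of the $k+1$ vectors in the snapshot is a known vector plus $\Xi y$ for a known $y\in\mathbb R^{e^*}$. Let $\Pi_V$ project onto the span of these $y$.

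Let $\mathcal Z=\sigma(\mathcal K,V,\Xi\Pi_V)$ and $\bar\xi_e=\mathbb E[\xi_e\mid\mathcal Z]$. Let $\mathcal L$ be generated by the noise after $e^*$ and by the independent seeds used to draw $S_r$ and all later sets. Then $\mathcal L$ is independent of $(\mathcal K,\Xi)$.

Both $S$ and $1_Ev$ are measurable with respect to $\mathcal Z\vee\mathcal L$. Indeed, if $\kappa_j\le e^*$, then the snapshot and $\mathcal K$ determine $1_Ev$. Otherwise the run can be resumed from the snapshot. The reason is that in (8), the pending point of any worker other than worker 1 matters only through its label.

For $i\in S_{r-1}$, let $X_i=\sum c_{ej}\xi_e$. The sum is over the arrivals of $i$ in the first part of the stage with $\kappa_{j-1}<e\le\bar e$. The range and the coefficients are $\mathcal Z$-measurable. Define $\bar X_i$ in the same way from $\bar\xi_e$.

Let $I\in\mathcal Z$ be the event that $\kappa_{j-1}<\bar e$ and arrival $\kappa_{j-1}+1$ lies in this sweep. On $E\setminus I$ the sums are empty. Conditioning on $\mathcal Z\vee\mathcal L$ gives

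$$\mathbb E\Big[1_E\Big\langle v,\sum_{i\in S}X_i\Big\rangle\Big]=\mathbb E\Big[1_E\Big\langle v,\sum_{i\in S}\bar X_i\Big\rangle\Big]\le2\,\mathbb E\Big[1_I\Big\|\sum_{i\in S}\bar X_i\Big\|\Big].\tag{12}$$

Apply Lemma B.1 conditionally on $\mathcal K$. With the Cauchy–Schwarz inequality, it gives w.h.p.

$$\Big\|\sum_{i\in S_{r-1}}\bar X_i\Big\|^2\le4C_0^2b_rn_{r-1},\qquad\sum_{i\in S_{r-1}}\|\bar X_i\|^2\le14C_0^2b_rk.$$

Given $\mathcal Z$, the set $S$ is a uniform $m$-subset of $S_{r-1}$. When the last two bounds hold, $k\le m$ and (7) give

$$\mathbb E\Big[\Big\|\sum_{i\in S}\bar X_i\Big\|^2\,\Big|\,\mathcal Z\Big]\le\frac{m^2}{n_{r-1}^2}\Big\|\sum_i\bar X_i\Big\|^2+\frac m{n_{r-1}}\sum_i\|\bar X_i\|^2\le\frac{54C_0^2m^2H}{nq}.$$

Second moments are again bounded uniformly in $d$. So (12) is at most $15C_0m\sqrt{H/(nq)}\;\mathbb P(I)+o(1)$.

Now sum over stages and sweeps. Stragglers arrive only in first parts, so the left sides of (12) add up to $\mathbb E[1_{E_j}\langle v,\Phi\rangle]$. For each $r$, the events $I$ of different sweeps are disjoint. With (11), this yields

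$$\mathbb P(E_j)\le30C_0R\sqrt{\frac{nH}{s^2q}}+o(1)\le\frac{60C_0R}\delta\sqrt{\frac\lambda q}+o(1)\le\frac15+o(1).$$

**Step 7: Counting.** Suppose that $\mathcal G$ and the conclusions of Step 4 hold, and that $\kappa_{T-1}\le N$. The $T-1$ intervals $\{\kappa_{j-1}+1,\dots,\kappa_j\}$ are then disjoint and nonempty. At most $T/2-1$ of them cross a boundary between sweeps. So at least $T/2$ of the events $E_1,\dots,E_{T-1}$ occur.

By Markov's inequality, this has probability at most $2/5+o(1)$. Hence $\kappa_{T-1}=\infty$ with probability at least $3/5-o(1)$, and Step 4 gives (9). ∎

### B.5 Proof of Corollary 4.4

Theorem 4.1 gives the upper bound. For the lower bound, take $H=H_\varepsilon$ and write $\ell=\ell(\nu)$.

Suppose first that $R:=\lfloor(\ell-1)/3\rfloor\ge2C$. Then $H\ge2$, so $\lambda\le2$, and

$$(C\lambda R^2)^R\le R^{3R}\le(\ell-1)^{\ell-1}<\nu.$$

A method that finishes early can keep its output in memory. Theorem 4.3 therefore gives $\mathfrak R_k>R\lfloor cL\Delta/\varepsilon\rfloor$.

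Otherwise $\ell=O(1)$. Let $F_1=nF$, and let all other workers return zero. In each unit of time, let worker 1 arrive $\lceil2H/n\rceil$ times and every other worker $2H$ times. Each unit then satisfies (2). It supplies $O(1+\sigma^2/(n^2\varepsilon))$ stochastic gradients of $F$, each allowed variance $\sigma^2/n^2$.

Vector methods are zero-respecting. Such methods need $\Omega\big(\frac{L\Delta}\varepsilon(1+\frac{\varsigma^2}\varepsilon)\big)$ gradients of variance $\varsigma^2$ on some function satisfying Assumption 2.2 ([6] and [7, Theorem 1]). Hence $\mathfrak R_k=\Omega(L\Delta/\varepsilon)$. ∎

## C On the Necessity of the Second Vector

Plain asynchronous SGD updates $z\leftarrow z-\gamma_eg_e$ and replies with $z$. An example in [1, Appendix C] shows that constant rescaled stepsizes need a heterogeneity bound. We show that without such a bound, no choice of nonnegative stepsizes improves on waiting for the slowest worker.

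**Proposition C.1.** Consider the fixed-computation model with $\sigma^2\ge n\varepsilon$ and $\varepsilon\le cL\Delta$, for a small absolute constant $c$. For every deterministic sequence $\gamma_e\ge0$, there is a problem satisfying Assumptions 2.1 and 2.2, with all $F_i$ being $L$-smooth, on which no iterate up to time $t=c\,\tau_{\max}L\Delta\sigma^2/(n\varepsilon^2)$ is $\varepsilon$-stationary.

For small $\varepsilon$, Theorem 4.1 is faster by a factor of order $\tau_{\max}/\tau_A$, which can be close to $n$.

*Proof.* Rescale the function and oracle of [7, Lemmas 2 and 3]. This gives an $L/2$-smooth function $f$ on $\mathbb R^T$, with $T=\Omega(L\Delta/\varepsilon)$, that has the following properties.

- Its gradient is bounded, and $|f|\le\Delta/2$.
- If $x_T=0$, then $\|\nabla f(x)\|\ge2\sqrt\varepsilon$.
- It has an unbiased gradient estimator of variance at most $\sigma^2$. The index of the estimator's last nonzero coordinate exceeds that of $x$ by at most one, and does so with probability at most $p=O(\varepsilon/\sigma^2)$.

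For $y\in\mathbb R^n$, let $\phi(y)$ be the Huber function of $\|y\|$ with curvature $L/2$ and slope $3\sqrt\varepsilon$. Set

$$F(x,y)=\chi(\|y\|^2/K^2)f(x)+\phi(y),\qquad F_i=F+\Lambda\Big(y_i-\frac1n\sum_jy_j\Big).$$

Stochastic gradients use the estimator in place of $\nabla f$. For large $K$, all these functions are $L$-smooth, the initial gap is at most $\Delta$, and $\|\nabla F\|\ge2\sqrt\varepsilon$ whenever $x_T=0$.

Let $\Gamma_i$ be the total stepsize given to worker $i$ so far, and let $\bar\Gamma$ be the mean of the $\Gamma_i$. Up to time $t$, the iterate satisfies $y_i=-\Lambda(\Gamma_i-\bar\Gamma)+O(1)$, where the error bound does not depend on $\Lambda$. Choose $\Lambda$ so large that $\|y\|\ge2K$ whenever the $\Gamma_i$ are not all equal. Gradients computed at such iterates do not change $x$.

An arrival can therefore change $x$ only if its stepsize is positive and all $\Gamma_i$ were equal when its point was sent. Each worker has at most one such arrival per common value of the $\Gamma_i$. Passing to a larger common value requires an arrival of the slowest worker. So at most $n(1+t/\tau_{\max})$ arrivals can change $x$.

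The expected index of the last nonzero coordinate of $x$ is then at most $pn(1+t/\tau_{\max})$, which is at most $T/2$ for small $c$. By Markov's inequality, $x_T=0$ with probability at least $1/2$. Hence $\mathbb E\|\nabla F\|^2\ge2\varepsilon$ at every iterate up to time $t$. ∎
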